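# On the clocks which admit efficient stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semimartingale form of the Robbins–Monro method the observations arrive according to an increasing clock $a$. A jump of the clock is a batch of observations taken at one point. We ask for which deterministic clocks some procedure attains the optimal asymptotic variance when the Jacobian is unknown. The function acts in $\mathbb R^d$, is strongly monotone with respect to its root, has linear growth and has a quadratic remainder. For Gaussian errors we prove three results. If the batch sizes do not decrease, the optimal normal limit is attainable if and only if $(a_n/a_{n-1})^2=o(a_{n-K})$ for every $K$. For an arbitrary clock, the iterates can be efficient in mean square if and only if $\Delta v_t/v_{t-}\to0$, where $v$ is the stochastic logarithm of $1+a$. If $(a_n/a_{n-1})^{1/n}\to\lambda>1$, the least mean square risk that any estimator can guarantee is $\lambda^d$ times the classical one. Our procedures are randomized, use a known bound on the function, and allow martingale errors under moment conditions.

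keywords: stochastic approximation, asymptotic efficiency, batch sizes, stochastic exponents

AMS-classification: 62L20, 62F12

## 1 Introduction

**1.** Let $x^\star$ be the root of an unknown measurable function $R:\mathbb R^d\to\mathbb R^d$. We use the following assumption, in which $L\ge2$ is known and the matrix $B$ is unknown.

**R** $|x^\star|\le L$, and for all $x$
$$\langle R(x),x-x^\star\rangle\ge L^{-1}|x-x^\star|^2,\qquad |R(x)|\le L|x-x^\star|,\qquad |R(x)-B(x-x^\star)|\le L|x-x^\star|^2 .$$

We choose levels $\theta_t$ and observe
$$Y_t=\int_0^tR(\theta_{s-})\,da_s+m_t. \tag{1.1}$$
Here $m$ is a martingale. The *clock* $a$ is a deterministic increasing cadlag function with $a_0=0$ and $a_\infty=\infty$. A *procedure* is any measurable nonanticipating rule which produces a cadlag process $\theta$ from $Y$ and auxiliary random variables. An *estimator* $z_t$ is any function of the same information. Both may depend on $a$ and $L$. Put
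$$A_t=1+a_t,\qquad v_t=\int_0^t\frac{da_s}{A_{s-}},\qquad \rho_t=\frac{A_t}{A_{t-}}=1+\Delta v_t ,$$
so that $A$ is the stochastic exponent $\mathcal E(v)$. A *step clock* increases only at integer times. Its jumps are the batch sizes.

Melnikov and Valkeila [12] study the procedures $d\theta=-\gamma\,dY$ for $d=1$. They show that averaging gives a normal limit with the optimal variance, under conditions which force $\rho_t\to1$. We ask which restrictions on the clock belong to the problem itself, whatever procedure is used.

**2.** The second section deals with the limit distribution. We give a sufficient condition for arbitrary clocks. For step clocks with nondecreasing batch sizes we show that it is also necessary, for all procedures and estimators. It allows $a_n=\exp(e^{\sqrt n})$ and excludes $a_n=\exp(\tau^n)$ for every $\tau>1$.

The third section deals with the mean square error, for which the answer is different. For an arbitrary clock, the iterates $\theta_t$ can be efficient exactly when $\Delta v_t/v_{t-}\to0$. They can have the rate $A_t^{-1/2}$ exactly when this ratio is eventually bounded. For step clocks with $\rho_n^{1/n}\to\lambda>1$, the classical information bound for arbitrary estimators has to be multiplied by $\lambda^d$, and the new bound is attained.

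The lower bounds are proved for Gaussian errors. The procedure for the mean square results is constructed in the fourth section, and needs errors with moments of all orders. Two auxiliary lemmas are in the appendix.

**3.** The method goes back to Robbins and Monro [16]. For $a_t=\lfloor t\rfloor$, efficiency with an unknown slope was obtained by Lai and Robbins [6], by Wei [17] in several dimensions, and through averaging by Ruppert and by Polyak and Juditsky (see [14]). General clocks are treated by LeBreton [10], in [12], and by Lazrieva, Sharia and Toronjadze [9].

For growing batches, Pasupathy, Glynn, Ghosh and Hashemi [13] relate the sampling rates which give the rate $a_n^{-1/2}$ to the speed of the underlying deterministic recursion. Lei and Shanbhag [11] prove central limit theorems for geometric and polynomial batches. These results concern given recursions. Our criteria concern all procedures, and no derivatives are observed.

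We use several known ideas. Rare forced experiments go back to Robbins [15]. Moving to the root of a fitted line is the rule of Anderson and Taylor [1]; see also [7]. Determinant estimates and diminishing random excitation come from adaptive control [3, 8]. Bounds for almost every parameter are in the manner of Le Cam and Bahadur [2].

## 2 Asymptotic normality

### 2.1 The criterion

We use two conditions on the noise.

**M.p** $m_0=0$ and $E(|m_t-m_s|^p\mid F_s)\le c_p(1+a_t-a_s)^{p/2}$ for $s<t$.

**G** $m_t=W_{a_t}$, where $W$ is a standard Wiener process, independent of the auxiliary variables.

The filtration $(F_t)$ includes the auxiliary variables already drawn. Under **M.p** the noise may depend on the levels. Put
$$\zeta_t=A_t^{1/2}(\theta_t-x^\star)+A_t^{-1/2}B^{-1}m_t . \tag{2.1}$$
If $\zeta_t\to0$ in probability and $A_t^{-1/2}m_t\Rightarrow\mathcal N(0,\Sigma)$, then the iterates have the optimal limit $\mathcal N(0,B^{-1}\Sigma B^{-T})$.

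**Theorem 2.1** *(i) Let the clock satisfy*
$$\int_0^t\frac{da_s}{A_s+\rho_t^2}\to\infty,\qquad t\to\infty. \tag{2.2}$$
*Then there is a procedure such that $\zeta_t\to0$ in probability whenever **R** and **M.2** hold.*

*(ii) For a step clock with nondecreasing batch sizes the following are equivalent:*

*(a) $\rho_n^2=o(A_{n-K})$ for every fixed $K$;*

*(b) the condition (2.2);*

*(c) under **G** there are a procedure and an estimator such that $A_n^{1/2}(z_n-x^\star)\Rightarrow\mathcal N(0,B^{-1}B^{-T})$ for every $R$ satisfying **R**.*

### 2.2 Deterministic approximation

Let $\mathcal K$ be the compact convex set of matrices $B'$ with $\|B'\|\le2L$ and $\langle B'x,x\rangle\ge|x|^2/(2L)$. It contains $B$ in its interior, and $\|B'^{-1}\|\le2L$ on it. Let $\Pi$ be the projection on the ball $|x|\le L$, and let $e_1,\dots,e_d$ be the coordinate vectors.

A *gradient step* observes $y_0$ at $z$ and moves to $\Pi(z-L^{-3}y_0)$.

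A *Newton round* with parameter $h$ observes $y_0$ at $z$, puts $r=|y_0|+h$, and observes $y_i$ at $z+re_i$. It projects the matrix with columns $(y_i-y_0)/r$ on $\mathcal K$ in the Frobenius norm. If $\tilde B$ is the result, it moves to $\Pi(z-\tilde B^{-1}y_0)$.

**Lemma 2.1** *Let all observation errors be at most $\sigma\le h$, and put $e=|z-x^\star|$. After a gradient step the distance to $x^\star$ is at most $(1-L^{-4})^{1/2}e+\sigma$. There is $C_0=C_0(L,d)\ge1$ such that a Newton round gives*
$$\|\tilde B-B\|\le C_0(e+h+\sigma/h).$$
*If $C_0^2(h^2+\sigma)\le1$, then the distance $e'$ after $i$ rounds satisfies*
$$C_0e'\le\max\{(C_0e)^{2^i},\,C_0^2(h^2+\sigma)\}.$$

**Proof** For the gradient step expand the square. In a Newton round $e\le Lr$ and $h\le r\le Le+2h$. By **R**, $\|\tilde B-B\|\le C(r+\sigma/r)$. The new distance is at most
$$2L(\|\tilde B-B\|e+Le^2+\sigma)\le C(r^2+\sigma)\le C_0\max(e^2,h^2+\sigma).$$
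Iterate this inequality. □

### 2.3 The procedure with rare experiments

We prove (i). In the analysis all points are measured from $x^\star$.

**1.** Put $t_0=0$ and $t_k=\inf\{t:A_t\ge2A_{t_{k-1}}\}$, and call $(t_{k-1},t_k]$ an *epoch*. In this subsection $A_k=A_{t_k}$ and $b_k=A_k/A_{k-1}\le2\rho_{t_k}$.

An epoch contributes at most 2 to $\int da/A$. Hence the integral (2.2) at $t_k$ is at most $2K+4A_{k-K}/b_k^2$, and $b_k^2=o(A_{k-K})$ for every $K$. We can therefore group the epochs into stages of $K_j$ epochs, with $K_j\uparrow\infty$ so slowly that
$$\bar b_j=o(\Omega_j^{1/2}). \tag{2.3}$$
Here $\Omega_j$ is the value of $A$ at the start of stage $j$, and $\bar b_j$ is the largest $b_k$ in the stages $j$ and $j+1$. For large $j$ it follows that $\Omega_{j+1}\le\Omega_{j-1}^{1+K_j}$. We skip finitely many stages.

Put $n_j=\lceil\log_2(2+2K_j)\rceil$ and $l_j=1+(d+1)(n_j+1)$. Cut stage $j$ into *slots* of $15l_j$ epochs, leaving a remainder. The number of slots tends to infinity. Call a slot *good* if $b_k\le\omega^{0.4}$ throughout it, where $\omega$ is the value of $A$ at its start.

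At most one slot of a stage is not good. Indeed, consider the first epoch of the stage with $b_k>\Omega_j^{0.4}$, if there is one. The slots before it are good. The slots after it have $\omega\ge\Omega_j^{1.4}$, and they are good by (2.3).

At time 0 choose one good slot of each stage uniformly at random. Let $\omega_j$ be its starting value.

**2.** In the chosen slots each epoch is one observation at a fixed level. Its error $\varepsilon_k$ satisfies $\sup_kA_kE|\varepsilon_k|^2<\infty$. By the Borel–Cantelli lemma, almost surely all errors in the $j$th chosen slot are at most $\omega_j^{-1/3}$ for large $j$.

The first $l_j$ epochs of the slot update two points $g_j$ and $\tilde z_j$, which start at the origin.

- Obtain $g_j$ from $g_{j-1}$ by a gradient step.
- Project $\tilde z_{j-1}$ on the ball of radius $1/(4C_0)$ about $g_j$. Make $n_j$ Newton rounds with $h=\omega_j^{-1/4}$, and call the result $\tilde z_j$.
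- Make one more round from $\tilde z_j$, and keep only its matrix $\tilde B_j$.

By Lemma 2.1, $g_j\to0$ almost surely. So the rounds eventually start at a distance at most $\min(|\tilde z_{j-1}|,1/(2C_0))$. Then the numbers $u_j=-\log(C_0|\tilde z_j|)/\log\omega_j$ are positive. They satisfy $u_j\ge\min(2u_{j-1},0.3)$, because $\log\omega_j\le(1+K_j)\log\omega_{j-1}$. Thus $|\tilde z_j|\le\omega_j^{-0.3}$ eventually. The errors of the last round are $O_P(\omega_j^{-1/2})$, so
$$\|\tilde B_j-B\|=O_P(\omega_j^{-1/4}). \tag{2.4}$$

In the other $14l_j$ epochs start from $\tilde z_j$, observe $y$ at the current point $z$, and move to $z-\tilde B_j^{-1}y$. With probability tending to one, these points stay in the ball of radius $\omega_j^{-0.3}$ and satisfy $|z_k|\le\omega_j^{-0.23}|z_{k-1}|+2L|\varepsilon_k|$. Since the slot is good,
$$A_k^{1/2}|z_k|\le\omega_j^{-0.03}A_{k-1}^{1/2}|z_{k-1}|+2LA_k^{1/2}|\varepsilon_k| .$$
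The initial value in this recursion is at most $\omega_j^{0.4l_j}$. Hence the final point $\theta_s$, reached at the end $s$ of the slot, satisfies $A_s^{1/2}|\theta_s|=O_P(1)$.

**3.** Until the next chosen slot we use the Robbins–Monro method. Subdivide each epoch whenever $A$ has grown by the factor $1+\Omega_j^{-1/4}$. This gives times $s=s_0<s_1<\cdots$, at most $C\Omega_j^{1/4}$ in each epoch. Keep $\theta$ constant between them, and put
$$\theta_{s_i}=\theta_{s_{i-1}}-\tilde B_j^{-1}(Y_{s_i}-Y_{s_{i-1}})/A_{s_i}.$$
With $U(x)=x-\tilde B_j^{-1}R(x)$ we have
$$A_{s_i}\theta_{s_i}=A_s\theta_s-\tilde B_j^{-1}(m_{s_i}-m_s)+\sum_{l\le i}(A_{s_l}-A_{s_{l-1}})U(\theta_{s_{l-1}}). \tag{2.5}$$
For $|x|\le\Omega_j^{-1/4}$ we have $|U(x)|\le\gamma|x|$, where $\gamma$ is $F_s$-measurable. By (2.3) and (2.4) we may take $\gamma\bar b_j^{1/2}\to0$ in probability.

First replace $U$ by zero outside this ball. Let $M$ be the maximum over $i$ of the conditional $L^2$ norm of $A_{s_i}^{1/2}\theta_{s_i}$ given $F_s$. Since $\sum_{l\le i}(A_{s_l}-A_{s_{l-1}})A_{s_l}^{-1/2}\le2A_{s_i}^{1/2}$, the sum in (2.5) has norm at most $2\gamma\bar b_j^{1/2}MA_{s_i}^{1/2}$. Hence
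$$M\le A_s^{1/2}|\theta_s|+C+2\gamma\bar b_j^{1/2}M .$$
So $M=O_P(1)$, and the sum is $o_P(A_{s_i}^{1/2})$. The conditional probability that some iterate leaves the ball is at most $M^2\Omega_j^{1/2}\sum_iA_{s_i}^{-1}\le CM^2\Omega_j^{-1/4}$. Thus the replacement has no effect with probability tending to one.

Now let $t\to\infty$. For each fixed $K$, the probability that $t$ lies in a chosen slot, or within $K$ epochs after one, tends to zero. So the end $s$ of the last chosen slot satisfies $A_s/A_t\to0$ in probability. The last $s_i\le t$ satisfies $A_t/A_{s_i}\to1$. Now (2.4), (2.5) and **M.2** give $\zeta_t\to0$ in probability. □

### 2.4 Necessity

**1.** Part (i) shows that (b) implies (c). To see that (a) implies (b), put $w_i=\Delta a_i$ and $q_i=w_i/A_i$. Since $w_i$ does not decrease, $1/q_{i+1}\le1/q_i+1$.

Suppose that (b) fails. At times with bounded $\rho_t$ the integral (2.2) tends to infinity. So there are infinitely many $n$, with $\rho_n\to\infty$, for which $\sum_{i=p}^nq_i\le C$, where $p$ is the first index with $A_p\ge\rho_n^2$. Take $K$ with $\sum_{l=0}^K(l+2)^{-1}>C$. Then $q_i<1/2$ for $p\le i\le n-K$. Since $A_i/A_{i-1}=(1-q_i)^{-1}$, we get $A_{n-K}\le e^{2C}\rho_n^2$, and (a) fails.

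**2.** The lower bounds use the formulas of Gaussian regression. From here to the end of Section 3, $F_t$ is generated by the observations and the auxiliary variables. We write $x^{\otimes2}=xx^T$.

**Lemma 2.2** *Assume **G**. Let a coordinate of $R$ be a known function plus $\alpha+\langle\beta,\psi(x)\rangle$, where $\psi$ is continuous, and $\alpha\sim\mathcal N(0,1/w_0)$ and $\beta\sim\mathcal N(0,H_0^{-1})$ are independent of each other and of the other coordinates. Put*
$$\tilde A_t=w_0+a_t,\qquad \bar\psi_t=\frac1{\tilde A_t}\int_0^t\psi(\theta_{s-})\,da_s,\qquad H_t=H_0+w_0\bar\psi_t^{\otimes2}+\int_0^t(\psi(\theta_{s-})-\bar\psi_t)^{\otimes2}da_s .$$
*Given $F_t$, the variables $\beta$ and $\alpha+\langle\beta,\bar\psi_t\rangle$ are independent and Gaussian, with covariances $H_t^{-1}$ and $1/\tilde A_t$. The same holds with $t-$ in place of $t$.*

**Proof** By Girsanov's theorem [5, Chapter III], the log-likelihood is $\int\langle R(\theta_-),dY\rangle-\frac12\int|R(\theta_-)|^2da$. Add the logarithm of the prior density. The quadratic part is $-\frac12\tilde A_t(\alpha+\langle\beta,\bar\psi_t\rangle)^2-\frac12\beta^TH_t\beta$. □

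**3.** Suppose that (c) holds and (a) fails. Then $A_{n-K}\le C_1\rho_n^2$ for some $K,C_1\ge1$ and infinitely many $n$. We take $n$ large in this set, and put
$$\omega=\min(\rho_n^2,A_{n-1}),\qquad h=\omega^{-1/4},\qquad M=C_1+K .$$
Let $k_0$ be the last index with $A_{k_0}\le M\omega$. Then $n-K\le k_0<n$. For $k_0<k\le n$ we have $M\omega<A_k\le C_1\omega+Kw_k$, and hence
$$A_k\le Mw_k. \tag{2.6}$$
Fix $\gamma>0$, sufficiently small in terms of $M$ and $d$.

Let $\mathcal C$ consist of the functions $R(x)=x+g(x)$ for which $|g|$, $\|g'\|$ and the Lipschitz constant of $g'$ are at most $1/2$. They satisfy **R**, and $\mathcal C$ is complete in the uniform metric.

By (c), the law of $A_k^{1/2}R(z_k)$ tends to $\mathcal N(0,I)$ for each $R\in\mathcal C$. For fixed $k$ this law is continuous in $R$, because the Kullback divergence between the laws of the data is at most $a_k\sup|R-\tilde R|^2/2$. By Baire's theorem there is a nonempty open set $\mathcal O\subset\mathcal C$ on which, from some $k$ on, its Prokhorov distance from $\mathcal N(0,I)$ is at most $\gamma^3$.

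The set $\mathcal O$ contains a function $R_0$ which is affine near its root $x_0$, and for which the three bounds are strict. To obtain it, first multiply $g$ by a number close to 1. Then subtract $\varphi_0\cdot(g-g_1)$, where $g_1$ is the tangent map at the root. The cutoff $\varphi_0$ equals 1 near $x_0$ and has small support. It is a slowly varying function of $\log|x-x_0|$, so that $|x-x_0||\varphi_0'|$ and $|x-x_0|^2\|\varphi_0''\|$ are arbitrarily small.

**4.** Let $\varphi$ be a fixed smooth function with compact support, equal to 1 on the unit ball. A superscript 1 denotes the first coordinate. Put
$$\psi(x)=R_0^1(x)\,\varphi((x-x_0)/h),\qquad R=R_0+(\alpha+\beta\psi)e_1,$$
with independent $\alpha\sim\mathcal N(0,h^3)$ and $\beta\sim\mathcal N(0,\gamma^2h^2)$.

For large $n$, $R_0$ is affine on the support of $\psi$. Also $|\psi|\le Ch$, $|\psi'|\le C$ and $\|\psi''\|\le C/h$, with $C=C(d)$. Hence $P(R\notin\mathcal O)\le\gamma^3$. If $R\in\mathcal C$ and $|\alpha|\le h/2$, then $|x^\star-x_0|\le h$, and therefore
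$$\psi(x^\star)=\psi^\star:=-\alpha/(1+\beta).$$

Apply Lemma 2.2 with $w_0=\omega^{3/4}$. We have $\tilde A_k\sim A_k$ for $k>k_0$ and for $k=n-1$. Given $F_k$, the variable $R^1(z_k)$ is Gaussian with variance $(1+\ell_k)/\tilde A_k$, where
$$\ell_k=\tilde A_k(\psi(z_k)-\bar\psi_k)^2/H_k .$$
Let $\Phi_0=P(|\mathcal N(0,1)|\le1)$. For $k>k_0$ we obtain
$$\Phi_0-C\gamma^3\le P(A_k^{1/2}|R^1(z_k)|\le1)\le\Phi_0-cE\min(\ell_k,1)+o(1).$$
So $E\min(\ell_k,1)\le C\gamma^3$. Moreover $|\psi(z_k)-\psi(x^\star)|\le C|R(z_k)|$ when $R\in\mathcal C$. Thus there is $T=T(K,d)$ such that, with probability at least $0.8$, we have $\psi^\star=\psi(x^\star)$ and
$$\ell_k\le\gamma^{5/2},\qquad \tilde A_k^{1/2}|\psi(z_k)-\psi^\star|\le T\qquad (k_0<k\le n). \tag{2.7}$$

Put $\pi_k=\tilde A_k^{1/2}(\bar\psi_k-\psi^\star)$ and $V_k=H_k+\pi_k^2$. Since $V_k\ge(\gamma h)^{-2}\to\infty$, (2.7) gives $\pi_k^2\le3\gamma^{5/2}V_k$. By (2.6),
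$$V_k-V_{k-1}=w_k(\psi(\theta_{k-})-\psi^\star)^2=\frac{(\tilde A_k^{1/2}\pi_k-\tilde A_{k-1}^{1/2}\pi_{k-1})^2}{w_k}\le4M(3\gamma^{5/2}V_k+V_{k-1}).$$
So $V_k\le10MV_{k-1}$. Also $V_{k_0}\le(\gamma h)^{-2}+CM\omega h^2\le2(\gamma h)^{-2}$. As $h^{-2}\le\rho_n$, we conclude that with probability at least $0.8$
$$\pi_n^2\le6(10M)^K\gamma^{1/2}\rho_n\le\rho_n/100 .$$
But $\bar\psi_n$ is $F_{n-}$-measurable. Given $F_{n-}$ and $\beta$, the variable $\pi_n$ is therefore Gaussian with variance $\tilde A_n/(\tilde A_{n-1}(1+\beta)^2)\sim\rho_n$. The last event then has probability at most $0.1$. This contradiction proves Theorem 2.1. □

## 3 Efficiency in mean square

### 3.1 The criterion and the critical clocks

The experiments of subsection 2.3 are rare, but they produce large errors. The mean square error detects them. Under **G** define the relative risk of an estimator by
$$\kappa(R)=\limsup_{t\to\infty}\frac{A_t}{d}\,E|R(z_t)|^2 .$$
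The classical optimal value is 1. Put $\chi=\limsup_{t\to\infty}\Delta v_t/v_{t-}$.

**Theorem 3.1** *Let the clock be arbitrary, and let $z=\theta$.*

*(i) If $\chi<\infty$, there is a procedure such that, whenever **R** and all **M.p** hold, $A_t^{1/2}(\theta_t-x^\star)$ is bounded in every $L^p$. If $\chi=0$, then also $\zeta_t\to0$ in every $L^p$.*

*(ii) Under **G**, every procedure satisfies, for Lebesgue almost every affine $R$,*
$$\kappa(R)\ge\tfrac12\big(1+\sqrt{1+4d\chi}\,\big).$$

*Consequently $\kappa=1$ is attainable on the whole class **R** if and only if $\chi=0$, and $\kappa<\infty$ is attainable if and only if $\chi<\infty$.*

**Theorem 3.2** *Consider a step clock with $\rho_n^{1/n}\to\lambda\in(1,\infty]$. Put $\xi_n=\Delta m_n/\sqrt{\Delta a_n}$ when $\Delta a_n\ge1$, and $\xi_n=0$ otherwise.*

*(i) If $\lambda<\infty$, there are a procedure and an estimator such that, whenever **R** and all **M.p** hold,*
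$$A_n^{1/2}B(z_n-x^\star)+\xi_n-(\lambda^d-1)\sum_{1\le j<n/d}\lambda^{-jd/2}\xi_{n-jd}\to0 \tag{3.1}$$
*in every $L^p$. Under **G** the limit law of $A_n^{1/2}(z_n-x^\star)$ is $\mathcal N(0,\lambda^dB^{-1}B^{-T})$, and $\kappa(R)=\lambda^d$.*

*(ii) Under **G**, every procedure and estimator satisfy $\kappa(R)\ge\lambda^d$ for almost every affine $R$.*

**Example 3.1** For step clocks and Gaussian errors we obtain the following table.

| $a_n$ | optimal limit law | least relative risk |
|---|---|---|
| $\exp(n^\alpha)$, $1\le\alpha<2$ | attainable | $1$ |
| $\exp(cn^2)$ | attainable | $e^{2cd}$ |
| $\exp(n^\alpha)$, $\alpha>2$, or $\exp(e^{\sqrt n})$ | attainable | $\infty$ |
| $\exp(\tau^n)$, $\tau>1$ | not attainable | $\infty$ |

**Remark 3.1** Efficient iterates collect information of order $v_t$ about the Jacobian, while a jump requires information of order $\Delta v_t$. This explains the ratio $\chi$. The lower bound of Theorem 3.1 concerns the levels actually used. Those of Theorems 2.1 and 3.2 cover all estimators, including averaged ones.

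### 3.2 Proof of the lower bounds

**1.** Write $R(x)=c+Bx$, and let the entries of $c$ and $B$ be independent standard normal variables. Lemma 2.2 applies to each coordinate, with $\psi(x)=x$, $w_0=1$ and $H_0=I$. The coordinates remain independent given $F_t$. Write $\bar\theta_t$ for $\bar\psi_t$. Both $\bar\theta_t$ and $H_t$ are $F_{t-}$-measurable, and $H_t$ is nondecreasing. We obtain two facts.

- Given $F_t$, the vector $Z_t=A_t^{1/2}R(z_t)$ is Gaussian with covariance $(1+\ell_t)I$, where $\ell_t=A_t|H_t^{-1/2}(z_t-\bar\theta_t)|^2$. Given $F_t$ and $B$, its covariance is $I$.
- Given $F_{t-}$ and $B$, the vector $V_t=A_{t-}^{1/2}(\bar\theta_t-x^\star)$ is Gaussian with covariance $B^{-1}B^{-T}$.

Suppose that $\kappa(R)<\kappa<\infty$ on a set of positive measure. On a subset $\mathcal A$ of positive measure, $c$, $B$ and $B^{-1}$ are bounded, and the risk $A_tE|R(z_t)|^2$ is at most $d\kappa$ for all $t\ge t_0$. Below, $o_P$, $O_P$ and $E_{\mathcal A}$ refer to $P(\cdot\mid\mathcal A)$.

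The posterior variances show that, up to null sets, $\mathcal A\in\sigma(F_\infty,B)$. They also show that $\mathcal A\in F_\infty$ if $H_t^{-1}\to0$ almost surely on $\mathcal A$.

For a sequence $X_j\ge0$ put
$$\underline EX_j=\lim_{K\to\infty}\liminf_jE_{\mathcal A}\min(X_j,K).$$
This number does not change if $X_j^{1/2}$ is changed by $o_P(1)$.

**Lemma 3.1** *Let the $\sigma$-algebras $\mathcal G_j$ increase, and let $\mathcal A\in\bigvee_j\mathcal G_j$. If $Z_j$ is Gaussian given $\mathcal G_j$, and its covariance has trace $s_j$, then $\underline E|Z_j|^2\ge\underline Es_j$.*

**Proof** Multiply $Z_j$ by a $\mathcal G_j$-measurable factor in $[0,1]$ so that its conditional second moment becomes $\min(s_j,K)$. Then $E|Z_j|^4\le3K^2$. Since $P(\mathcal A\mid\mathcal G_j)\to1_{\mathcal A}$ in $L^2$, we get $E1_{\mathcal A}|Z_j|^2=E1_{\mathcal A}\min(s_j,K)+o(1)$. The variables $|Z_j|^2$ are uniformly integrable, and the claim follows. □

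**2.** We prove Theorem 3.1(ii). The lemma with $\sigma(F_t,B)$ gives $\kappa\ge1$, for any estimator. Now let $z=\theta$ and $0<\chi'<\chi$. Let $t\to\infty$ along a sequence with $\rho_t\ge\chi'v_{t-}$. Then $\rho_t\to\infty$, so
$$\ell_t=\rho_t|H_t^{-1/2}(V_t+o_P(1))|^2. \tag{3.2}$$

We have $Z_t=O_P(1)$ and $P(|Z_t|^2\le x,\ \ell_t>x^2)\le x^{-1/2}$. Hence $\ell_t=O_P(1)$, and $H_t^{-1/2}V_t=o_P(1)$. The lemma with $\sigma(F_{t-},B)$ shows that $H_t^{-1}\to0$ on $\mathcal A$. Thus $\mathcal A\in F_\infty$, and the lemma with $F_t$ gives
$$\kappa\ge1+\underline E\ell_t .$$

For $\epsilon>0$ put $J=(H_t/v_{t-}+\epsilon B^{-1}B^{-T})^{-1}$. This matrix is bounded on $\mathcal A$. So (3.2) gives $\ell_t^{1/2}\ge\chi'^{1/2}|J^{1/2}V_t|-o_P(1)$. By the lemma and the inequality $\operatorname{tr}G^{-1}\ge d^2/\operatorname{tr}G$,
$$\underline E\ell_t\ge\chi'\,\underline E\,\frac{d^2}{\operatorname{tr}(BH_tB^T)/v_{t-}+\epsilon d}.$$

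If we replace the centre $\bar\theta_t$ by $\theta_{t-}$ in the definition of $H_t$, the matrix increases and the jump at $t$ drops out. Also $A_{t-}^{1/2}R(\theta_{t-})=O_P(1)$ by Fatou's lemma. Minkowski's inequality then gives
$$\operatorname{tr}(BH_tB^T)^{1/2}\le\Big(\int_{(t_0,t)}|R(\theta_{s-})|^2da_s\Big)^{1/2}+O_P(1).$$
The expectation $E_{\mathcal A}$ of the integral is at most $d\kappa v_{t-}$. By Jensen's inequality, $\kappa\ge1+d\chi'/(\kappa+\epsilon)$. So $\kappa(\kappa-1)\ge d\chi$. □

**3.** We prove Theorem 3.2(ii). We use only $\liminf\rho_n^{1/n}\ge\lambda$, so we may take $\lambda$ finite. Let $\nu_n$ be the least eigenvalue of $H_n$. Apply Markov's inequality, the bound on a Gaussian density, and the Borel–Cantelli lemma. Almost surely on $\mathcal A$, for large $n$,
$$A_n^{1/2}|z_n-x^\star|\le n,\qquad \ell_n\le n^8,\qquad |H_n^{-1/2}V_n|\ge\nu_n^{-1/2}n^{-3}.$$
Since $\rho_n^{1/2}|H_n^{-1/2}V_n|\le\ell_n^{1/2}+n$, we get
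$$\nu_n\ge\rho_nn^{-14}/4. \tag{3.3}$$
In particular $\mathcal A\in F_\infty$.

Put $q=1-1/\rho_{n+1}$ and $\phi=A_n^{1/2}(\bar\theta_{n+1}-\bar\theta_n)$. Then $H_{n+1}=H_n+\phi^{\otimes2}/q$. So $\det H_{n+1}/\det H_n=1+x$, where $qx=\phi^TH_n^{-1}\phi$. Write $\phi=A_n^{1/2}(z_n-\bar\theta_n)+\phi'$. The bounds above give
$$|H_{n+1}^{-1/2}\phi'|\le(\ell_{n+1}/\rho_{n+1})^{1/2}+(2n+1)\nu_{n+1}^{-1/2}\to0 .$$
Take the scalar product of $\phi$ with $H_n^{-1}\phi$, and note that $|H_{n+1}^{1/2}H_n^{-1}\phi|^2=qx(1+x)$. This gives
$$(qx)^{1/2}\le\ell_n^{1/2}+o(1)(1+x)^{1/2}.$$
Hence $1+x\le(1+o(1))(1+\ell_n)$. By (3.3) and the inequality of the means,
$$\liminf_n\frac1n\sum_{k\le n}(1+\ell_k)\ge\liminf_n(\det H_n)^{1/n}\ge\lambda^d\quad\text{on }\mathcal A .$$
Finally, the Cauchy–Schwarz inequality gives
$$E(1_{\mathcal A}|Z_k|^2\mid F_k)\ge d(1+\ell_k)\big(1-\sqrt{3P(\mathcal A^c\mid F_k)}\,\big)^+ .$$
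The last factor tends to 1 on $\mathcal A$. Average over $t_0\le k\le n$ and apply Fatou's lemma to obtain $\kappa\ge\lambda^d$. □

## 4 The least squares procedure

### 4.1 Construction

**1.** One construction proves the first parts of both theorems. Take a deterministic grid $t_k$ and put
$$A_k=A_{t_k},\qquad w_k=A_k-A_{k-1},\qquad q_k=w_k/A_k,\qquad \xi_k=(m_{t_k}-m_{t_{k-1}})/\sqrt{w_k}.$$
Step $k$ uses one level $x_k$ and returns $y_k=R(x_k)+\xi_k/\sqrt{w_k}$.

The parameters are numbers $b_k\ge A_k/A_{k-1}$, nonincreasing numbers $\delta_k\in(0,1]$, and vectors $\bar\eta_k$ with $|\bar\eta_k|\le1$. Put $S_k=1+b_1+\dots+b_k$. We assume the following from some index on, and start there.

**H** $w_k\ge\max(1,\delta_kA_{k-1})$, $\ 1/\delta_k=O(1+\log A_{k-1})$, $\ S_k=O(S_{k-1})$, $\ \log S_k=O(\sqrt{\log A_k})$.

The first two relations give $k=O(\log^2A_k)$. Thus $k$, $1/\delta_k$ and $S_k$ are all $A_{k-1}^{o(1)}$, and $\sum_kA_k^{-\epsilon}<\infty$ for every $\epsilon>0$. Before each step $k$ we draw $\eta_k\sim\mathcal N(\bar\eta_k,\delta_kI)$, independently of the past.

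**2.** The procedure runs in cycles. A cycle which starts at index $j$ has two phases.

The *preliminary phase* starts at the origin. It makes a fixed number of gradient steps, enough to reach the distance $1/(4C_0)$ in the absence of errors. It then makes $\lceil\log_2\log_2(4A_j)\rceil$ Newton rounds with $h=A_j^{-1/4}$. It ends at a deterministic index $s=s(j)$ with a point $z_s$.

The *main phase* begins with the fictitious observation $(x_s,y_s)=(z_s,0)$, which is given the weight $w_s=A_s$. Let $\bar x_k,\bar y_k$ be the means over $s\le i\le k$ with weights $w_i$. Let $\hat B_k$ minimize over $\mathcal K$
$$\|B'\|_F^2+\sum_{i=s}^kw_i|y_i-\bar y_k-B'(x_i-\bar x_k)|^2 .$$
For $k>s$ put
$$x_k=z_{k-1}+(b_k/A_k)^{1/2}\eta_k,\qquad z_k=\bar x_k-\hat B_{k-1}^{-1}\bar y_k. \tag{4.1}$$
If $|y_k|>A_k^{-1/3}$, there is an *alarm*, and a new cycle starts at $k$.

### 4.2 Moment estimates

**1.** In the analysis we measure points from $x^\star$. For each $j$ consider an auxiliary cycle, started at $j$ on the whole probability space and driven by the same $\xi_k,\eta_k$. It never stops. Instead, at its first alarm and afterwards, $R(x_k)$ is replaced by $Bx_k$.

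Write $y_k=Bx_k+\varepsilon_k$. Here $\varepsilon_s=u_s=-Bz_s$, and $\varepsilon_k=u_k+\xi_k/\sqrt{w_k}$ for $k>s$. Before the alarm $|x_k|\le L(A_k^{-1/3}+|\xi_k|/\sqrt{w_k})$ and $|u_k|\le L|x_k|^2$. Therefore
$$\|w_k^{1/2}u_k\|_p\le CA_k^{-1/6},\qquad k>s. \tag{4.2}$$

Call a family of random variables, indexed by $s$ and $k\ge s$, *tame* if for all $p\ge1$ and $\epsilon>0$ there is $C$ such that the $L^p$ norms are at most $CA_s^\epsilon\delta_{k+1}^{-C}$. Sums and products of tame families are tame. Put
$$X_k=A_k^{1/2}z_k,\qquad \bar X_k=A_k^{1/2}\bar x_k,\qquad D_k=\hat B_k-B,\qquad \Lambda_k=\sum_{i=s}^kw_i|x_i|^2,\qquad r_k=1+\Lambda_k/S_k .$$

**Lemma 4.1** *The families $X_k$, $r_k$ and $S_k^{1/2}D_k$ are tame.*

**Proof** Since $s-j=O(\log\log A_j)$, **H** gives $A_s=A_j^{1+o(1)}$. The largest error $\sigma$ of the preliminary phase has $\|\sigma\|_p\le A_j^{-1/2+o(1)}$. If $\sigma\le h$, Lemma 2.1 gives $|z_s|\le C(h^2+\sigma)$. Otherwise $|z_s|\le2L\sigma^2/h^2$. So $X_s$ is tame. By (4.2), so are
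$$Q=\sum_{i\ge s}w_i|u_i|^2\qquad\text{and}\qquad\mu_k=A_k^{-1/2}\sum_{i=s}^kw_i\varepsilon_i .$$

We write $U\lesssim V$ if, for each $\epsilon>0$, $U\le\Theta r_k^\epsilon V$ with tame $\Theta$. Since $r_{k-1}\le Cr_k$, such a relation stays valid if the index of $r_k$ is raised by a bounded amount. Put
$$H_k=I+\sum_{i=s}^kw_i(x_i-\bar x_k)^{\otimes2},\qquad \phi_k=A_k^{1/2}(x_{k+1}-\bar x_k).$$
Then
$$H_{k+1}=H_k+q_{k+1}\phi_k^{\otimes2},\qquad \phi_k=X_k-\bar X_k+g_{k+1}^{1/2}\eta_{k+1}, \tag{4.3}$$
where $g_k=b_kA_{k-1}/A_k\in[1,b_k]$ and $q_k\ge\delta_k/2$. Let $\nu_k$ be the least eigenvalue of $H_k$. Let $\mathcal G_k$ be the history at $t_k$, before $\eta_{k+1}$ is drawn.

*Step 1: $S_k\lesssim\nu_k$.* As $S_s$ is tame, we may assume $n:=k-s\ge2$. For $s<i<k$ put
$$\phi_i^0=\phi_i+\hat B_{i-1}^{-1}(q_iw_i)^{1/2}\varepsilon_i .$$
By (4.1), this is a $\mathcal G_{i-1}$-measurable vector plus
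$$-q_ib_i^{1/2}\hat B_{i-1}^{-1}B\eta_i+g_{i+1}^{1/2}\eta_{i+1}.$$
Given $\mathcal G_{i-1}$ it is therefore Gaussian, with covariance at least $c\delta_k^3b_iI$. Moreover $n^{-1}\sum|\phi_i^0-\phi_i|^2$ is tame, $\sum|\phi_i|^2\le2\Lambda_k/\delta_k$, and $n\le S_k$.

Apply Lemma A.2(b) to $(c\delta_k^3)^{-1/2}\phi_i^0$, with $c_i=b_i$ and $T_0=S_s$. This gives $S_k\lesssim\nu_k+n$.

Apply it again to $\delta_k^{-1/2}\phi_i$, which is Gaussian given $\mathcal G_i$, with $c_i=T_0=1$. This gives $n/\nu_k\le\Theta(r_kS_k/n)^\epsilon$, and hence $n^2\lesssim\nu_kS_k$. Together the two bounds give $S_k\lesssim\nu_k$.

*Step 2: $\|D_kH_k^{1/2}\|\lesssim1$.* Put $N_k=\sum_{i=s}^kw_i\varepsilon_i(x_i-\bar x_k)^T$. Comparing the least squares criterion at $\hat B_k$ and at $B$ gives
$$\|D_kH_k^{1/2}\|_F\le2\|(N_k-B)H_k^{-1/2}\|_F .$$
The terms $u_i$ contribute at most $Q^{1/2}$ to the last norm.

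For the terms $\xi_i$ use Lemma A.2(a) in $\mathbb R^{d+1}$, with $T=S_k$, with $f_i=w_i^{1/2}(x_i,(S_k/A_k)^{1/2})$ for $s\le i\le k$, and with zero noise at $i=s$. Then $r=1+r_k$. For $u\in\mathbb R^d$ take $\tilde u=(u,-(A_k/S_k)^{1/2}\langle u,\bar x_k\rangle)$. We have
$$\langle f_i,\tilde u\rangle=w_i^{1/2}\langle x_i-\bar x_k,u\rangle,\qquad T|\tilde u|^2/r\le S_k|u|^2 .$$
So the martingale part of $N_ku$ is $\lesssim(u^TH_ku+S_k|u|^2)^{1/2}$, uniformly in $u$. Step 1 completes the estimate.

*Step 3: $|X_k|\lesssim r_k^{1/8}$.* For $k>s$, (4.1) gives
$$\hat B_{k-1}X_k=D_{k-1}\bar X_k-\mu_k,\qquad BX_k=D_{k-1}(\bar X_k-X_k)-\mu_k, \tag{4.4}$$
$$\bar X_k=(1-q_k)^{1/2}\bar X_{k-1}+q_kA_k^{1/2}x_k,\qquad A_k^{1/2}|x_k|\le b_k^{1/2}(|X_{k-1}|+|\eta_k|). \tag{4.5}$$
Put $h_k=1+|H_{k-1}^{-1/2}\bar X_k|$. The first identity in (4.4) and Step 2 give $|X_k|\lesssim h_k$. Then (4.5) and Step 1 give $h_{k+1}\lesssim h_k$.

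By (4.3) and Step 1, $|H_{k-1}^{-1/2}(\bar X_k-X_k)|\lesssim1+|H_{k-1}^{-1/2}\phi_k|$. The second identity in (4.4) bounds $|X_k|$ in the same way. Hence
$$h_k^2\lesssim1+|H_{k-1}^{-1/2}\phi_k|^2\lesssim\det H_{k+1}/\det H_{k-1}.$$
For $k\ge s+8d$ multiply these inequalities over the $4d$ indices $k-1,k-3,\dots,k-8d+1$. We obtain
$$h_k^{8d}\lesssim\frac{\det H_k}{\det H_{k-8d}}\le\Big(\frac{1+\Lambda_k}{\nu_{k-8d}}\Big)^d\lesssim r_k^d .$$
For $s<k<s+8d$ we have $h_k\lesssim h_{s+1}$, which is tame. This proves Step 3.

Now $|X_k|^2\le\Theta r_k^{1/2}$ with tame $\Theta$. Let $M_k=\max_{s\le i\le k}\||X_i|^2\|_p$, which is finite by (4.1). By (4.5), $\|r_k\|_p\le C(1+M_k)$. Hölder's inequality gives
$$M_k\le CA_s^\epsilon\delta_{k+1}^{-C}(1+M_k)^{1/2}.$$
So $X_k$ and $r_k$ are tame. Steps 1 and 2 give the claim for $D_k$. □

**2.** We return to the actual procedure. Each of its cycles agrees with an auxiliary cycle until the alarm, including the level used at the alarm step.

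By Lemma 4.1, $L|x_k|+|\xi_k|/\sqrt{w_k}$ has $L^p$ norm at most $CA_k^{-0.4}$ in every auxiliary cycle with $s<k$. There are at most $k$ such cycles. So the probability $\pi_k$ that a cycle starts at $k$ is $O(A_k^{-p})$ for every $p$.

A preliminary phase which contains the index $n$ has $A_n\le CA_j^2$. Its probability is therefore $O(A_n^{-p})$ for every $p$. Its levels have bounded moments, so these phases are negligible in all $L^p$ statements.

Finally, $\sum_j\pi_j^{1/(2p)}A_{s(j)}^C<\infty$ for all $p$ and $C$. Hölder's inequality gives the following rule.

**T** *Let $\epsilon_n$ be deterministic. If a normalized error at index $n$ has $L^{2p}$ norm at most $CA_s^C\epsilon_n$ in every auxiliary cycle, then it has $L^p$ norm $O(\epsilon_n)+o(1)$ in the actual procedure.*

### 4.3 Applications

**1.** We prove Theorem 3.1(i). Put
$$\epsilon(t)=\sup_{u\ge t}\frac{1+\max_{r\le u}\Delta v_r}{1+v_u}\in[1/A_t,1].$$
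This function tends to zero exactly when $\chi=0$. Take $t_0=0$, $\bar\eta_k=0$ and
$$\delta_k=\frac1{1-\log\epsilon(t_{k-1})},\qquad t_k=\inf\{t:A_t\ge(1+\delta_k)A_{k-1}\},\qquad b_k=\frac{A_k}{A_{k-1}} .$$
Let $\theta_t=x_{n+1}$ for $t_n\le t<t_{n+1}$.

The first two relations in **H** are clear. Put $T_k=S_k-k$. Then $T_k\ge1+v_{t_k}$, $v_{t_k-}\le T_{k-1}$ and $b_k\le2(1+\Delta v_{t_k})$. So $\chi<\infty$ implies $b_k=O(T_{k-1})$. Lemma A.1 with $c_i=b_i-1$ gives $\log^2T_k=O(\log A_k)$. This proves **H**.

If $\chi>0$, then $\delta_k$ is bounded away from zero. Lemma 4.1 and the rule **T** give the boundedness in $L^p$.

Let $\chi=0$. We have $\max_{i\le n}b_i\le2\epsilon(t_n)S_n$ and $\sum_{i\le n}w_iA_i^{-1/2}\le2A_n^{1/2}$. By (4.5), $\bar X_n/(\epsilon(t_n)S_n)^{1/2}$ is tame. Now (4.2), (4.4) and Lemma 4.1 give
$$\|X_n+A_n^{-1/2}B^{-1}m_{t_n}\|_p\le CA_s\big(\delta_{n+1}^{-C}\epsilon(t_n)^{1/2}+nA_n^{-1/6}\big).$$
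The bracket tends to zero. For $t_n\le t<t_{n+1}$ we have $A_n^{1/2}\theta_t=X_n+\eta_{n+1}$ and $A_t\le(1+\delta_{n+1})A_n$. Since $\delta_n\to0$, **M.p** and **T** give $\zeta_t\to0$ in $L^p$. □

**2.** We prove Theorem 3.2(i). Take $t_k=k$ and $\delta_k=1/k$. Let $\bar\eta_k$ run cyclically through $e_1,\dots,e_d$. Choose a concave increasing function $f(k)=o(k)$ such that
$$b_k:=\lambda^ke^{f(k)}\ge\rho_ke^{\sqrt k}.$$
Then $b_{k+1}/b_k$ decreases to $\lambda$, and **H** holds. As the estimator take $\hat z_n=\bar x_n-\hat B_n^{-1}\bar y_n$ in the main phase, and the origin otherwise. As in (4.4),
$$\hat B_nA_n^{1/2}\hat z_n=D_n\bar X_n-\mu_n .$$

Let $O_k$ denote terms whose $L^p$ norms are at most $CA_s^Ck^{-1/2}$ for every $p$. The numbers $1-q_k$, $\rho_k/b_k$ and $g_{k+1}/b_k$ decrease faster than every power of $k$. So (4.2), (4.3), (4.5) and Lemma 4.1 give
$$\bar X_k=b_k^{1/2}(\bar\eta_k+O_k),\qquad \phi_k=-b_k^{1/2}(\bar\eta_k+O_k),\qquad \mu_k=\xi_k+O_k .$$
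Use (4.3) and the identity $N_{k+1}-N_k=q_{k+1}(A_k^{1/2}\varepsilon_{k+1}-\mu_k)\phi_k^T$. We get
$$H_n=\bar H_n+b_nO_n,\qquad N_n=\sum_{k<n}b_k^{1/2}\xi_k\bar\eta_k^T+b_n^{1/2}O_n .$$
Here $\bar H_n=\sum_{k<n}b_k\bar\eta_k^{\otimes2}$ is diagonal and at least $cb_nI$.

Consider the event that $H_n\ge\bar H_n/2$ and $\hat B_n$ is interior to $\mathcal K$. Its complement has probability at most $CA_s^Cn^{-p}$ for every $p$. On the event the normal equations give $D_n=(N_n-B)H_n^{-1}$. On the complement we use that $D_n\bar X_n$ is tame. Hence
$$A_n^{1/2}B\hat z_n=-\xi_n+\frac{\sum_{j\ge1}(b_nb_{n-jd})^{1/2}\xi_{n-jd}}{\sum_{j\ge1}b_{n-jd}}+O_n .$$
The coefficients converge in $\ell^1$ to $(\lambda^d-1)\lambda^{-jd/2}$, and **T** gives (3.1). Under **G** the $\xi_k$ are independent standard normal vectors for large $k$, and
$$1+(\lambda^d-1)^2\sum_{j\ge1}\lambda^{-jd}=\lambda^d .$$
□

## A On stochastic exponents and random matrices

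**A.1.** The first lemma bounds a discrete stochastic exponent from below.

**Lemma A.1** *Let $c_i\ge0$, $T_i=1+c_1+\dots+c_i$ and $T_i\le KT_{i-1}$. Then*
$$\log^2T_n\le2K\sum_{i\le n}\log(1+c_i).$$

**Proof** We have $\log^2T_i-\log^2T_{i-1}\le2c_i\log T_i/T_{i-1}\le2Kc_i\log T_i/T_i$. This is at most $2K\log(1+c_i)$, because $c_i\le T_i-1$ and $\log(1+x)/x$ decreases. □

**A.2.** The second lemma uses the standard method of nets. Let $(\mathcal G_i)$ be a filtration, and let $f_1,\dots,f_n$ be random vectors in $\mathbb R^d$. For numbers $T>0$ and $0<\epsilon\le1$ put $G=\sum f_i^{\otimes2}$ and $r=1+\operatorname{tr}G/T$.

**Lemma A.2** *(a) Let $f_i$ be $\mathcal G_{i-1}$-measurable. Let $\xi_i$ be martingale differences whose conditional moments of each order are bounded by constants. Then for all $u$*
$$\Big|\sum\xi_i\langle f_i,u\rangle\Big|\le\Theta r^\epsilon\big(u^TGu+T|u|^2/r\big)^{1/2}.$$

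*(b) Let $f_i$ be $\mathcal G_{i+1}$-measurable. Given $\mathcal G_{i-1}$, or given $\mathcal G_i$, let it be Gaussian with covariance at least $c_iI$. Suppose that the deterministic numbers $T_i=T_0+c_1+\dots+c_i$ satisfy $T_i\le KT_{i-1}$ and $T_n=T$. Then*
$$T\le\Theta r^\epsilon\big(T_0+\lambda_{\min}(G)\big).$$

*In both cases each moment of $\Theta$ is bounded in terms of $d$, $\epsilon$, $K$ and the moment bounds only.*

**Proof** We work on the events $\{2^j\le r<2^{j+1}\}$, $j\ge0$, on which $\|G\|\le2^{j+1}T$.

(a) Put $N=\sum\xi_if_i^T$. Fix a unit vector $u$ and $x>0$. Stop the martingale $Nu$ before $\sum\langle f_i,u\rangle^2$ exceeds $x$. Rosenthal's inequality [4, Theorem 2.12] bounds its $p$th moment by a constant times the $(p/2)$th moment of the predictable variation plus the sum of the $p$th moments of the increments. Both are $O(x^{p/2})$, so
$$P(|Nu|>y\sqrt x,\ u^TGu\le x)\le Cy^{-p}.$$
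Use this with $y=\tau2^{j\epsilon}$, with $x=2^iT$ for $-j\le i\le j+1$, and with $u$ in a $2^{-j}$-net of the sphere which contains the coordinate vectors.

Outside an event of probability $C(j+1)2^{jd}y^{-p}$, we have $|Nu|\le y(2u^TGu+2T/r)^{1/2}$ on the net, and $\|N\|\le Cy(2^jT)^{1/2}$. Moving $u$ by $2^{-j}$ changes $|Nu|/y$ and $|G^{1/2}u|$ by at most $C(T/r)^{1/2}$. So the bound extends to the sphere with a larger constant. For $p>d/\epsilon$ the probabilities sum over $j$ to $O(\tau^{-p})$.

(b) For a unit vector $u$,
$$E\big(e^{-\langle f_i,u\rangle^2/x}\mid\mathcal G_{i-1}\big)\le(1+c_i/x)^{-1/2}.$$
Multiply over even and odd $i$ separately, and use the Cauchy–Schwarz and Markov inequalities. For $T_0\le x\le T$, Lemma A.1 applied to $c_i/x$ then gives
$$P(u^TGu\le x)\le2\prod_i(1+c_i/x)^{-1/4}\le2\exp\big(-\log^2(T/x)/(8K)\big).$$
Let $\tau\ge4$ and $x=T/(\tau2^{j\epsilon})$. If $T_0+\lambda_{\min}(G)<x$, then $x>T_0$. Moreover $u^TGu\le4x$ for some $u$ in a fixed net of at most $C(\tau4^j)^{d/2}$ points. The probability of this is at most
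$$C(\tau4^j)^{d/2}\exp\big(-\log^2(\tau2^{j\epsilon}/4)/(8K)\big).$$
The sum over $j$ is $O(\tau^{-p})$ for every $p$. □
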